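# Prediction with a Faint Arrow of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient learner needs $d^{\Theta(\log n/\epsilon)}$ observations to predict a Hidden Markov Model with $n$ states and $d$ letters to KL error $\epsilon$, under a standard conjecture about planted CSPs (Sharan, Kakade, Liang and Valiant). The hard models run around a directed cycle, so they are as far from reversible as possible. We ask how much irreversibility the hardness needs, measured by the entropy production $\sigma$ per step.

The answer is that $\log n$ should be replaced by $\log(n\sigma)$. For $\mathrm{poly}(\log n/\epsilon)/n\le\sigma\le1$, the sample complexity of efficient prediction is $d^{\Theta(\log(n\sigma)/\epsilon)}$. For $\sigma\le\mathrm{poly}(\epsilon/\log n)/n$, it is $O(d^2)$. Constant factors may depend on $n$ and $\epsilon$. The upper bounds are unconditional and use a Markov model over learned classes of letters. The lower bound assumes the same conjecture as the earlier one. In particular, the full hardness survives in models that produce only $n^{-0.99}$ nats of entropy per step.

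## 1 Memory, Irreversibility, and Prediction

Suppose a Hidden Markov Model (HMM) with $n$ states generates letters from an alphabet of size $d$, and we wish to predict the next one. The past and the future share at most $\log n$ nats of information. Sharan, Kakade, Liang and Valiant [1] deduced that a window of $\log n/\epsilon$ letters gives average KL error $\epsilon$, so that $d^{O(\log n/\epsilon)}$ observations suffice. They also showed, under a conjecture of Feldman, Perkins and Vempala [2], that no efficient algorithm has an exponent of smaller order. They then asked what additional structure avoids this lower bound.

Their hard models are driven by a clock. A model emits a clause, then some parities of that clause, and then starts again. None of its transitions can be undone. Many natural sources, such as molecules near equilibrium and random walks on undirected graphs, look almost the same when played backwards. This suggests our question: *How strong an arrow of time does a source need in order to be hard to predict?*

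We let the HMM emit letters on its transitions, and treat emissions from states in Proposition 2. Let $F(h,a,h')$ be the stationary probability of moving from $h$ to $h'$ while emitting $a$. The standard measure of irreversibility is the *entropy production*
$$\sigma=\sum_{h,a,h'}F(h,a,h')\log\frac{F(h,a,h')}{F(h',a,h)}.$$
It vanishes exactly when detailed balance holds. We would like to know:

- Does small entropy production make prediction easy?
- If so, how small must it be, relative to the accuracy and the number of states?
- How does the sample complexity grow between the easy and the hard regimes?

As in the lower bound of [1], we fix $n$ and $\epsilon$ and study the exponent of $d$.

**Theorem 1.** *Let $n\ge2$, $0<\epsilon<1$ and $\sigma\ge0$. Put*
$$L=\Big\lceil\frac{4\log n}{\epsilon}\Big\rceil,\qquad \kappa=8\log\big(1+8(nL\sigma)^{1/3}\big),\qquad j=\max\Big\{1,\Big\lceil\frac{8\kappa}{\epsilon}\Big\rceil\Big\}.$$
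*There is a learner with KL error at most $\epsilon$ on every HMM with at most $n$ states and entropy production at most $\sigma$. It uses $C(n,\epsilon)\,d^{2j}$ observations and time $C(n,\epsilon)\,d^{2j+O(1)}$.*

The exponent $2j$ equals $2$ when $\sigma\le c\,\epsilon^4/(n\log n)$, for an absolute constant $c$. It is $O(\log(n\sigma)/\epsilon)$ when $n\sigma\ge L$. The learner trains on independent windows of the process. It needs no assumption on ranks, singular values or the smallest stationary probability.

### 1.1 Interpretation of the Product $n\sigma$

The bound $\log n$ counts all the information that the hidden state carries about the future. Some of this information appears as correlations between nearby letters, and a learner can find those. The difficult part is the information that leaves no such trace. We show that this part is $O(\log(1+(nL\sigma)^{1/3}))$. In other words, a source can conceal information only by behaving differently in the two directions of time. With more states, a smaller difference is enough.

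### 1.2 Lower Bounds

One might hope that entropy production $\sigma$ costs an efficient predictor only an error that tends to zero with $\sigma$. This is what happens if a hard model is run for a small fraction of the time. In general the hope is false, and Theorem 1 is tight.

**Theorem 2.** *Assume the planted CSP conjecture (Conjecture 1 in Section 5). Let $n$ exceed an absolute constant, let $\epsilon\le1/256$, and let*
$$(\log n/\epsilon)^{20}/n\ \le\ \sigma\ \le\ 1.$$
*Any learner that runs in time polynomial in $d$, and has KL error at most $\epsilon$ on all HMMs with at most $n$ states and entropy production at most $\sigma$, needs $d^{\Omega(\log(n\sigma)/\epsilon)}$ observations.*

The degree of the polynomial may depend on $n,\epsilon,\sigma$. Throughout this range the optimal exponent is therefore $\Theta(\log(n\sigma)/\epsilon)$. For fixed $\epsilon$ and large $n$, it is at most $2$ at $\sigma=n^{-1.01}$. At $\sigma=n^{-0.99}$ it already has the same order as for unrestricted HMMs.

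If letters are emitted by states, as in [1], the natural parameter is the entropy production of the hidden chain alone. Both phenomena persist under that convention, although our bounds no longer meet.

**Proposition 2.** *For state-emitting HMMs whose hidden chain has entropy production at most $\sigma$, Theorem 1 holds with $2j+1$ in place of $2j$. Theorem 2 holds with exponent $\Omega(\log(\sqrt n\,\sigma)/\epsilon)$, for $(\log n/\epsilon)^{30}/\sqrt n\le\sigma\le1$.*

### 1.3 Future Directions

Our constant $C(n,\epsilon)$ is doubly exponential in $n$, so Theorem 1 is a statement about the exponent of $d$ only. Can the dependence on $n$ be made polynomial all the way up to $\sigma\approx1/n$? For state-emitting models, we locate the threshold only between $1/n$ and $1/\sqrt n$, up to logarithmic factors. Our hard models also need a large alphabet, and we do not know how entropy production affects the complexity of predicting binary sequences.

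### 1.4 Related Work

**Predicting and Learning HMMs.** The closest work is [1], from which we take the problem, the hardness assumption, and the idea of hiding codewords behind the literals of a planted assignment. Han, Jiang and Wu [3] determined the minimax prediction risk and gave further computational lower bounds. Their results imply that $O_{n,\epsilon}(d)$ observations suffice without a limit on running time. Efficient algorithms are known under nonsingularity assumptions [4, 5] and with conditional queries [6, 7]. These works do not consider entropy production.

**Thermodynamics of Computation.** The formula for $\sigma$ goes back to Schnakenberg [8], and detailed balance for transition-emitting HMMs is studied in [9]. Bennett [10] explained how a slow computation can dissipate very little. Still et al. [11] relate the dissipation of a driven system to its nonpredictive memory, and Chen and Limmer [12] relate entropy production to the accuracy of a computing network. Our question is about the computational cost that the source's dissipation imposes on an observer.

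**Techniques.** Markov models over classes of words are due to Brown et al. [13]. We learn the classes by the entropy-increment form of the regularity lemma [14]. Our main inequality is an approximate form of reflection positivity [15]. The lower bound repairs low-order Fourier coefficients as Alon, Goldreich and Mansour [16] do. The additional task here is to carry out the repair with few states, and without running a clock on typical trajectories.

## 2 Proof Sketch of Theorem 1

Suppose first that any $2j$ consecutive letters are independent, so that short windows teach us nothing. For a string $v$ of length $j$, let $r_h(v)$ be the change in the probability that the next $j$ letters spell $v$ when we condition on the current state being $h$. Define $r_h^*(v)$ in the same way for the previous $j$ letters, read backwards.

Independence says that the vectors $r(v)$ and $r^*(v)$ are orthogonal under the stationary distribution. Small entropy production says that they are close. Orthogonal vectors that are close must be short, and this gives $\sum_v\|r(v)\|=O(\sqrt{nj\sigma})$. If $v$ typically carries $I$ nats about the state, the same sum is roughly $e^{I/2}$. Hence $I$ is at most about $\log(nj\sigma)$, and ignoring the past loses at most about $\log(nj\sigma)/j$ per letter.

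In general, we group the letters into classes until $2j$ consecutive letters are almost independent given the classes in a longer window. Only $2j$ positions are ever examined at full resolution, which accounts for the factor $d^{2j}$. Section 4 proves that such a grouping predicts well, and Appendix A shows how to learn it.

## 3 Definitions and Notation

Logarithms are natural, and $x_s^t=(x_s,\dots,x_t)$. An HMM is a stationary process $(x_t,h_t)_{t\in\mathbb Z}$ in which the law of $(x_t,h_t)$ given the past depends only on $h_{t-1}$. We write $\pi$ for the law of $h_t$, $\mu$ for the law of $x_t$, and $\bar H=H(x_1\mid x_{-\infty}^0)$ for the entropy rate.

A *learner* receives independent stationary trajectories, with lengths chosen in advance. Their total length is its number of observations. It outputs a distribution $q$ for the next letter $x_{t+1}$ of the last trajectory. Its *error* is
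$$\mathbb E\,D_{KL}\big(\Pr(x_{t+1}\mid x_{-\infty}^t)\,\big\|\,q\big)=\mathbb E[-\log q(x_{t+1})]-\bar H.$$
Learners that use a single trajectory are a special case, so Theorem 2 applies to them too.

Let $\gamma$ be a partition of the alphabet, and let $g_t$ be the class of $x_t$. To *resample* $x_t$ *within* $\gamma$ is to replace it by a fresh draw from $\mu(\cdot\mid g_t)$. Put
$$\Phi_t(\gamma)=tH(g_1)-H(g_1^t)=\sum_{s\le t}I(g_s;g_1^{s-1})\in[0,\,t\log n].$$

**Fact 1.** *If $\gamma'$ refines $\gamma$, then $\Phi_t(\gamma')-\Phi_t(\gamma)$ is the KL divergence between the laws of the $\gamma'$-classes of $x_1^t$ before and after all $t$ letters are resampled within $\gamma$.*

This follows by expanding the divergence. The *class model* of $\gamma$ predicts $x_L$ by $\Pr(g_L\mid g_1^{L-1})\,\mu(x_L\mid g_L)$. Since $H(g_L\mid g_1^{L-1})\le H(g_1^L)/L$, its error is at most
$$\delta(\gamma):=\frac{H(g_1^L)}L+H(x_1\mid g_1)-\bar H=H(x_1)-\bar H-\frac{\Phi_L(\gamma)}L.$$
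Thus $\delta(\gamma)\le\log n$, and refining $\gamma$ never increases $\delta(\gamma)$.

## 4 Predicting Well with Classes of Letters

Fix $1\le j\le L$. The *view* of the window $[1-L,L]$ shows the letters at the $2j$ *central* positions $[1-j,j]$, and only the classes elsewhere. Write $V^\gamma$ for its law.

**Definition 1.** A partition $\gamma$ is *$\zeta$-regular* if resampling all central letters within $\gamma$ changes $V^\gamma$ by at most $\zeta$ in $\ell_1$.

**Proposition 1.** *For all $n,L$ and $\xi>0$ there is $\zeta>0$ with the following property. For every HMM with at most $n$ states and entropy production at most $\sigma$, and every $j\le L$, every $\zeta$-regular partition satisfies*
$$\delta(\gamma)\le\frac{\log n}{L}+\frac{2(\kappa+\xi)}{j},\qquad\text{where }\kappa=8\log\big(1+8(nL\sigma)^{1/3}\big).$$

The main step bounds the information that a regular partition can miss.

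**Lemma 1.** *In this setting, if $\zeta=\zeta(n,L,\xi)$ is small enough, then for $1\le i\le j$ and $i\le t\le L$,*
$$iH(x_1\mid g_1)-H(x_1^i\mid h_0,g_1^t)\le\kappa+\xi.$$

*Proof.* Let $P_h$ and $P_h^*$ be the laws, given $h_0=h$, of
$$v=(x_1,\dots,x_i,g_{i+1},\dots,g_t)\quad\text{and}\quad v^*=(x_0,\dots,x_{1-i},g_{-i},\dots,g_{1-t}).$$
Let $P=\sum_h\pi_hP_h$. Let $\mathcal R$ be the operator on measures that resamples the $i$ letters. It is an $\ell_1$ contraction with $\mathcal R^2=\mathcal R$. Put $r_h=P_h-\mathcal RP_h$ and $r_h^*=P_h^*-\mathcal RP_h^*$. The quantity to be bounded is $\mathbb EX$, where
$$X=\log\frac{P_{h_0}(v)}{\mathcal RP_{h_0}(v)}.$$

*Step 1: $r$ and $r^*$ are almost orthogonal.* The joint law of $(v^*,v)$ is $J=\sum_h\pi_hP_h^*\otimes P_h$. Regularity gives $\|J-(\mathcal R\otimes\mathcal R)J\|_1\le\zeta$. Taking a marginal, and applying $(I-\mathcal R)\otimes(I-\mathcal R)$, we get respectively
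$$\|P-\mathcal RP\|_1\le\zeta,\qquad \Big\|\sum_h\pi_h\,r_h^*\otimes r_h\Big\|_1\le4\zeta.\tag{4.1}$$

*Step 2: they are close.* From state $h$, the forward chain makes the step $(a,h')$ with probability $F(h,a,h')/\pi_h$. The backward chain makes it with probability $F(h',a,h)/\pi_h$. The chain rule and data processing give $\sum_h\pi_hD_{KL}(P_h\|P_h^*)\le L\sigma$. Also $\|r_h-r_h^*\|_1\le2\|P_h-P_h^*\|_1$. By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_h\sqrt{\pi_h}\,\|r_h-r_h^*\|_1\le\sqrt{8nL\sigma}.\tag{4.2}$$

*Step 3: hence they are small.* For a set $B$ of strings, regard $r(B)=(r_h(B))_h$ as a vector in $L^2(\pi)$. By (4.1), $\langle r(B),r^*(B)\rangle\le4\zeta$. Therefore
$$\|r(B)\|\le\|r(B)-r^*(B)\|+\sqrt{8\zeta}\le\sum_h\sqrt{\pi_h}\,|r_h(B)-r_h^*(B)|+\sqrt{8\zeta}.$$
By (4.2), every partition of the strings into at most $2^n$ cells satisfies
$$\sum_B\|r(B)\|\le R:=\sqrt{8nL\sigma}+2^n\sqrt{8\zeta}.$$
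Now let $(E_h)_h$ be sets of strings such that $\pi\{h:v\in E_h\}\le1/\lambda$ for every $v$. Apply Cauchy–Schwarz on each cell of the partition that they generate. This yields
$$\sum_h\pi_h\,r_h(E_h)\le R/\sqrt\lambda.\tag{4.3}$$

*Step 4: the tail of $X$.* Fix $u\ge1$ and $\lambda>0$, and take
$$E_h=\{v:\ P_h(v)>e^u\,\mathcal RP_h(v)\ \text{ and }\ P_h(v)>\lambda P(v)\}.$$
The hypothesis of (4.3) holds by Markov's inequality, and $r_h(E_h)\ge P_h(E_h)/2$. So $\Pr[v\in E_{h_0}]\le2R/\sqrt\lambda$.

If $X>u$ and $v\notin E_{h_0}$, then $\mathcal RP_{h_0}(v)<\lambda e^{-u}P(v)$. By (4.1), we have $P(v)\le2\mathcal RP(v)$ except with probability $\zeta$. When both hold, cancelling the common factor $\prod_{s\le i}\mu(x_s\mid g_s)$ gives
$$\Pr(g_1^t\mid h_0)<2\lambda e^{-u}\Pr(g_1^t).$$
This event has probability at most $2\lambda e^{-u}$. Choosing $\lambda=(Re^u)^{2/3}$, we obtain
$$\Pr[X>u]\le4R^{2/3}e^{-u/3}+\zeta.\tag{4.4}$$

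For very large $u$ we use a cruder bound. Given the hidden path, the letters are independent. Data processing for the convex function $w\mapsto w^{1+1/i}$, followed by the AM–GM inequality and Bayes' rule, gives
$$\mathbb Ee^{X/i}\le\mathbb E\prod_{s\le i}\Big(\frac{\Pr(x_s\mid g_s,h_{s-1},h_s)}{\mu(x_s\mid g_s)}\Big)^{1/i}\le\mathbb E\,\frac1{\Pr(h_0,h_1\mid g_1)}\le n^2.$$
Hence $\Pr[X>u]\le n^2e^{-u/L}$.

*Step 5: integration.* By (4.3) with $\lambda=1$ and $E_h=\{r_h>0\}$,
$$\mathbb E\min(X_+,1)\le2\,\mathbb E(1-e^{-X})_+\le2R.$$
Put $A=4R^{2/3}$. Then $\min(1,2R)\le\min(1,A)\le2\log(1+A)$. Also $\int_0^\infty\min(1,Ae^{-u/3})\,du\le6\log(1+A)$. Combining the two tail bounds,
$$\mathbb EX\le8\log(1+A)+\int_1^\infty\min\{\zeta,\,n^2e^{-u/L}\}\,du.$$
Finally, $A\le8(nL\sigma)^{1/3}+8(4^n\zeta)^{1/3}$. The right side is thus at most $\kappa+\xi$ once $\zeta$ is small in terms of $n,L,\xi$. ∎

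*Proof of Proposition 1.* By the Markov property,
$$L\bar H\ge H(x_1^L\mid h_0)\ge H(g_1^L)-\log n+H(x_1^L\mid h_0,g_1^L).$$
Split $[1,L]$ into $\lceil L/j\rceil\le2L/j$ intervals $[s+1,s+i]$ with $i\le j$, and expand the last term by the chain rule. Conditioning additionally on $h_s$ and using Lemma 1,
$$H(x_{s+1}^{s+i}\mid h_0,x_1^s,g_1^L)\ge H(x_{s+1}^{s+i}\mid h_s,g_{s+1}^L)\ge iH(x_1\mid g_1)-\kappa-\xi.$$
Sum over the intervals and divide by $L$. ∎

## 5 Lower Bound for Nearly Reversible Models

Let $Q$ be a distribution on $\{0,1\}^K$. It has *complexity* $r$ if it is $(r-1)$-wise uniform but not $r$-wise uniform. Given an assignment $z\in\{0,1\}^D$, a *planted clause* consists of $K$ literals on distinct, uniformly random variables, with signs chosen so that their values under $z$ have law $Q$. In a *uniform clause* the signs are uniform. We use the conjecture of [2] in the form assumed in [1].

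**Conjecture 1.** *Fix $Q$ of complexity $r$ and a noise rate $0<\nu<1$. Consider a polynomial-time algorithm that distinguishes, with probability $2/3$ and for every $z$, between independent uniform clauses and independent clauses that are planted with probability $1-\nu$ and uniform otherwise. Such an algorithm needs $\tilde\Omega(D^{r/2})$ clauses.*

### 5.1 Sketch of the Construction

The model keeps a register $s\in\mathbb F_2^m$, where $2^m$ is slightly less than $n$. At each step it announces a random vector $c$. Usually it *writes*, by adding $yc$ to $s$ for a random bit $y$. With probability $\theta=\Theta(\epsilon)$ it instead *reads* $y=\langle c,s\rangle$. In both cases it emits a random literal whose value under $z$ is $y$. These steps satisfy detailed balance. An observer who knows $z$ soon learns $s$ and predicts the reads.

By Theorem 1, this model is easy. The reason is that nearby reads are occasionally linearly dependent, which produces a parity check on only a few literals. Checks on at most $k$ literals occur with frequency about $e^{O(\theta k)}2^{-m}$. We add an irreversible component that produces the same coincidences equally often, with the opposite parity. It cancels the short checks exactly, at a cost of $\sigma\approx e^{O(\theta k)}/n$. This permits $k=\Theta(\log(n\sigma)/\epsilon)$.

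Two further steps are needed. The conjecture concerns clauses of bounded length, whereas the register has no clock to limit its lifetime. We let the irreversible component supply a clock on the rare long runs only. Also, one-way transitions have infinite entropy production, and we remove them with random restarts. Appendix B gives the proof.

## Appendix A: Proof of Theorem 1

If $j>L$, take the partition into single letters. It has $\delta(\gamma)\le\log n/L$, and we go directly to the estimation step below, which then takes $O_{n,\epsilon}(d^L)$ observations.

Otherwise, take $\zeta$ from Proposition 1 with $\xi=\epsilon/8$. Put
$$S=\Big\lceil\frac{16L\log n}{\zeta^2}\Big\rceil,\qquad \beta=\frac{\epsilon\zeta}{576\,SL\log n},\qquad K=\Big\lceil1+\frac{n^2}\beta\Big\rceil^{n^2}.$$

**Learning the partition.** Start from the partition $\gamma_0$ with one class. For $s=0,\dots,S-1$, do the following with fresh samples.

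1. Form an empirical estimate $\hat V$ of $V^{\gamma_s}$ with $\mathbb E\|\hat V-V^{\gamma_s}\|_1\le\beta$. For this, $d^{2j}|\gamma_s|^{2L}/\beta^2$ windows suffice.
2. For each central position $t$ and letter $a$, let $\hat Q_{t,a}$ be the law under $\hat V$ of the rest of the view given $x_t=a$. Choose it arbitrarily if this event was not seen.
3. Draw $\lceil K/\beta\rceil$ *anchor* letters from $\mu$. Let $b_t(a)$ be an anchor $b$ minimizing $\|\hat Q_{t,a}-\hat Q_{t,b}\|_1$.
4. Obtain $\gamma_{s+1}$ by refining $\gamma_s$ according to the $2j$ maps $b_t$.

The number of classes stays bounded in terms of $n$ and $\epsilon$. This gives the claimed sample and time bounds.

**Lemma 2.** *Resampling all central letters within $\gamma_{s+1}$ changes $V^{\gamma_s}$ by at most $36j\beta$ in expected $\ell_1$ distance.*

*Proof.* Fix $t$ and drop it from the notation. Let $Q_a$ be the true counterpart of $\hat Q_a$. Then
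$$\sum_a\mu(a)\|Q_a-\hat Q_a\|_1\le2\|\hat V-V^{\gamma_s}\|_1.$$
Each $Q_a$ is a mixture of the at most $n^2$ laws obtained by conditioning on $(h_{t-1},h_t)$. Rounding the mixture weights divides the alphabet into at most $K$ cells, within each of which the $Q_a$ are $\beta$-close.

Draw $a\sim\mu$. Its cell contains no anchor with probability at most $\beta$. Otherwise, compare $a$ with the first anchor in its cell. That anchor equals any given $b$ with probability at most $\mu(b)$, independently of $\hat V$. The triangle inequality gives
$$\mathbb E\|\hat Q_a-\hat Q_{b(a)}\|_1\le2\beta+(2\beta+\beta+2\beta)=7\beta.$$

So $V^{\gamma_s}$ is within expected distance $9\beta$ of the measure $\mu(a)\hat Q_{b(a)}$. That measure is unchanged when position $t$ is resampled within $\gamma_{s+1}$. Hence this resampling moves $V^{\gamma_s}$ by at most $18\beta$ in expectation. Resampling is a contraction, so the bounds for the $2j$ positions add. ∎

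By Markov's inequality, all $S$ distances in Lemma 2 are at most $\zeta/2$, except with probability $72Sj\beta/\zeta\le\epsilon/(8\log n)$.

Since $0\le\Phi_{2L}\le2L\log n$, some round has $\Phi_{2L}(\gamma_{s+1})-\Phi_{2L}(\gamma_s)\le\zeta^2/8$. In that round, the two laws in Fact 1 are $\zeta/2$-close by Pinsker's inequality. Apply to both the kernel that coarsens the outer positions to $\gamma_s$ and draws each central letter from $\mu$ conditioned on its $\gamma_{s+1}$-class. The results are $V^{\gamma_s}$ resampled within $\gamma_{s+1}$, and $V^{\gamma_s}$ resampled within $\gamma_s$. By the triangle inequality, $\gamma_s$ is $\zeta$-regular outside the exceptional event.

The final partition $\gamma_S$ refines $\gamma_s$, and it always has $\delta(\gamma_S)\le\log n$. Proposition 1 therefore gives
$$\mathbb E\,\delta(\gamma_S)\le\frac{\log n}L+\frac{2\kappa}j+2\xi+\frac\epsilon8\le\frac{7\epsilon}8.$$

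**Estimating the class model.** With $N$ samples, the add-one estimator of a distribution on $A$ points has expected KL error at most $A/N$. Apply it to $\mu$ and to the law of $g_1^L$, each to error $\epsilon/16$. By the chain rule, the conditional distributions used by the class model have no larger error. Predicting with them on a fresh window gives total error at most $\epsilon$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Parameters

Put $\Lambda=\log n/\epsilon$, so that $n\ge n\sigma\ge\Lambda^{20}$. Let $\theta\in[16\epsilon,32\epsilon)$ be a power of $1/2$. Let $m$ be the largest integer with $2^m\le n/\Lambda^4$. Set
$$k=4\Big\lfloor\frac{\log(n\sigma)}{128\,\theta}\Big\rfloor,\qquad\alpha=\frac\theta{32m},\qquad M=\frac{3m}\alpha,\qquad\eta=(1-4\theta)^{-k}M^22^{-m}.$$
Then $k=\Theta(\log(n\sigma)/\epsilon)$, $k\le\Lambda$, $M\le\Lambda^2$ and $\log n\le2m$. Since $(1-4\theta)^{-k}\le e^{8\theta k}\le(n\sigma)^{1/4}$,
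$$M\eta\le2\Lambda^{10}(n\sigma)^{1/4}/n\le2\sigma/\Lambda^5.\tag{B.1}$$

### B.2 The Register and Its Short Checks

A *token* consists of a label and a bit $y$. A *label* consists of a type, read or write, and a vector $c\in\mathbb F_2^m$. The register starts uniform. Labels are independent, with $c$ uniform and with type read with probability $\theta$. A write draws $y$ uniformly and replaces $s$ by $s+yc$. A read sets $y=\langle c,s\rangle$ and leaves $s$ unchanged. For each token, the resulting transition matrix on registers is symmetric.

For a string $w$ of $t$ tokens, let $G(w)$ be its probability under this process. Let $U(w)$ be its probability when all the bits are instead uniform. Given the labels, the bit vector $y$ is uniform on a subspace of $\mathbb F_2^t$. Call the elements $\omega$ of the dual subspace *checks*. Then
$$G(w)=U(w)\sum_{\text{checks }\omega}(-1)^{\omega\cdot y}.$$
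For any $\omega\in\mathbb F_2^t$, let $\chi_i$ be the sum of $\omega_{i'}c_{i'}$ over the reads $i'\le i$. If $s_0$ is the initial register, then
$$\omega\cdot y=\langle\chi_t,s_0\rangle+\sum_{\text{writes }i}y_i\big(\omega_i+\langle\chi_t+\chi_i,c_i\rangle\big).$$
So $\omega$ is a check exactly when
$$\chi_t=0\qquad\text{and}\qquad\omega_i=\langle\chi_i,c_i\rangle\ \text{ at every write }i.\tag{B.2}$$
Call a check *short* if its Hamming weight satisfies $0<|\omega|\le k$.

**Lemma 3.** *For $t\le M$, the expected number of short checks is at most $\eta$.*

*Proof.* Let $\rho=1-4\theta$. Consider the expected sum of $\rho^{|\omega|}$ over all $\omega\in\mathbb F_2^t$ satisfying the write conditions in (B.2). Let $a_t$ be the part with $\chi_t=0$, and $b_t$ the rest.

A read with $\omega_i=1$ contributes the factor $\theta\rho$ and makes $\chi$ uniform. All other extensions leave $\chi$ unchanged. Their total factor is $1$ when $\chi=0$. When $\chi\ne0$, a write has $\omega_i=1$ with probability at least $1/4$. Their total factor is then at most $(1-\theta)^2+\theta\le1-\theta\rho$. Hence
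$$a_{t+1}\le a_t+2^{-m}\theta(a_t+b_t),\qquad b_{t+1}\le b_t+\theta a_t.$$
Induction from $a_0=1$, $b_0=0$ gives $b_t\le t$ and $a_t\le1+t^22^{-m}\le2$. The zero vector contributes $1$ to $a_t$, and each short check contributes at least $\rho^k$. ∎

For $1\le|w|\le M$, define the correction
$$G'(w)=U(w)\Big(\eta+\sum_{\text{short checks }\omega}\big(1-(-1)^{\omega\cdot y}\big)\Big).$$
It is positive. By Lemma 3, its total mass on strings of any one length is at most $2\eta$. In $G+G'$, every Fourier coefficient in $y$ of degree $1,\dots,k$ vanishes. Thus, given the labels, the law of the bits under $G+G'$ is $k$-wise uniform and has full support.

### B.3 Building the HMM

Cut a nonempty token string $w$ into blocks $w^1,\dots,w^b$ of length $M$, the last possibly shorter. Define
$$W_0(w)=\alpha(1-\alpha)^{|w|}G(w),\qquad W(w)=\alpha(1-\alpha)^{|w|}\,2^{m(b-1)}\prod_{i=1}^b(G+G')(w^i).$$
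Both equal $\alpha$ on the empty string. Put $W_1=W-W_0$.

**Lemma 4.** *The function $W_1$ is computed by an automaton with nonnegative weights and $O(kM2^m)$ states. Moreover, $\sum_w(|w|+2)W_1(w)=O(M\eta)$.*

*Proof.* First consider $W$. The automaton counts positions within a block, and for each block it chooses one of three modes.

- To compute $G$, it chooses an initial register and tracks it.
- To compute $\eta U$, it needs no further memory.
- To compute the rest of $G'$, it guesses $\omega_i$ at reads and derives $\omega_i$ at writes from (B.2). It tracks $\chi_i$, the weight of $\omega$ up to $k$, and $\omega\cdot y$. It ends the block with weight $2$ if $\chi=0$ and $\omega\cdot y=1$, and with weight $0$ otherwise.

The factor $2^{m(b-1)}$ cancels the probabilities $2^{-m}$ of choosing the initial register in the later blocks. Therefore $W_0$ is exactly the weight of those paths that always use the first mode, and begin each later block with the register that ended the previous one. One extra bit records whether a path has deviated from this pattern. Accepting only the paths that have deviated computes $W_1$.

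Strings with one block have total $W_1$-mass at most $2\eta$. Strings with $b\ge2$ blocks have total $W$-mass at most
$$(1-\alpha)^{M(b-1)}\,2^{m(b-1)}(1+2\eta)^b\le2^{-2m(b-1)}\,2^b.$$
Multiply by $bM+2$ and sum over $b$, using $\eta\ge2^{-m}$. ∎

Let $Z=\sum_wW(w)=1+O(M\eta)$. We build a chain with a hub state and two parts. It emits a separator $\#$ whenever it leaves or enters the hub.

- With probability $1/Z$, the hub moves to a uniform register. The chain then returns to the hub with probability $\alpha$ at each step, and otherwise performs a register step. This *reversible part* emits $w$ with probability $W_0(w)/Z$.
- Otherwise the hub moves to the *correcting part*, which emits $w$ with probability $W_1(w)/Z$. To obtain it, delete the states of the automaton in Lemma 4 that lie on no accepting path. Let $Z_q$ be the total weight of completions from state $q$. Multiply each transition weight $q\to q'$ by $Z_{q'}/Z_q$, each final weight by $1/Z_q$, and each initial weight by $Z_q/Z$.

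The chain has $O(\Lambda^32^m)\le n$ states. Its output is a concatenation of independent strings $\#w\#$ with $w\sim W/Z$. Let $\pi$ and $F$ be its stationary law and flow.

The flow satisfies detailed balance on the reversible part and on its edges to the hub, because the register is uniform there and its matrices are symmetric. By Lemma 4 and (B.1), the remaining edges carry total flow $\Delta=O(\sigma/\Lambda^5)$. The mean time between visits to the hub is $(1/\alpha+1+O(M\eta))/Z$. So the hub has probability at most $2\alpha$, and reads in the reversible part have frequency at least $0.9\,\theta$.

Finally, we add *restarts*. At each step, with probability $\alpha$, the chain instead jumps to a fresh state drawn from $\pi$ and emits a uniform element of $\Sigma$, the set of tokens together with $\#$. The stationary law is still $\pi$, and the flow becomes
$$F'(h,a,h')=(1-\alpha)F(h,a,h')+\alpha\,\pi_h\pi_{h'}/|\Sigma|.$$

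**Lemma 5.** *The resulting token process has the following properties.*

*(a) Its entropy production is at most $\sigma$.*

*(b) Condition on the restart times and on the boundaries and labels of the underlying strings $w$. The bits in a trajectory then split into independent groups of size at most $M$. The law of each group is $k$-wise uniform, has full support, and belongs to a fixed finite list.*

*(c) Let $f$ be the frequency of tokens other than $\#$. The conditional entropy rate of the bits, given the sequence of labels and separators, is at most $f\log2-4\epsilon$.*

*Proof.* (a) Write $e=(h,a,h')$ and $\bar e=(h',a,h)$. The entropy production equals
$$\sum_e\big(F'(e)-F'(\bar e)\big)_+\log\frac{F'(e)}{F'(\bar e)}.$$
The first factor is at most $F(e)$, and vanishes unless $e$ touches the correcting part. The ratio is at most $|\Sigma|/(\alpha\pi_{h'})$, since $F'(e)\le\pi_h$. Also $\sum_eF(e)/\pi_{h'}\le n$. By Jensen's inequality, the sum is at most
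$$\Delta\log\frac{n|\Sigma|}{\alpha\Delta}=O\Big(\frac{\sigma\log n}{\Lambda^5}\Big)\le\sigma.$$

(b) Between restarts we see independent stationary pieces of the original chain. Each piece starts at a uniform position of a length-biased string $\#w\#$, and continues with independent strings. Given its labels, the blocks of each $w$ are independent and have the laws induced by $G+G'$. Take the observed portions of the blocks as groups, and make each restart bit a group of its own.

(c) Given the labels and separators, record the initial state, the restart times, and the state reached after each restart and each departure from the hub. Record also every bit except those of reads in the reversible part. This record determines the omitted bits, since it lets us track the register. The times and states cost at most
$$\alpha\log(e/\alpha)+3\alpha\log n\le4\alpha\log n\le\theta/4$$
nats per step. The omitted bits save at least $0.9(1-\alpha)\theta\log2\ge\theta/2$. The net saving is at least $\theta/4\ge4\epsilon$. ∎

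### B.4 Reduction from Planted CSPs

From now on $n,\epsilon,\sigma$ are fixed, and implied constants may depend on them. Let $D=\lfloor(d-1)/2^{m+2}\rfloor$ and $z\in\{0,1\}^D$. The model $\mathcal M_z$ replaces each bit $y$ by a pair $(i,\,y\oplus z_i)$ with $i$ uniform in $[D]$, that is, by a random literal of value $y$. It has at most $d$ letters and at most $n$ states. Its entropy production is that of the token process.

The *null process* has the same labels and separators, with independent uniform literals. Let $\bar H_0$ be its entropy rate. By Lemma 5(c), every $\mathcal M_z$ has entropy rate at most $\bar H_0-4\epsilon$.

Suppose a polynomial-time learner has error at most $\epsilon$ on every $\mathcal M_z$, using $O(d^{k/5})$ observations. Replace its prediction $q$ by $(1-\epsilon)q+\epsilon/d$. This adds at most $2\epsilon$ to the log loss, and bounds the loss by $\log(d/\epsilon)$. The expected loss is now at most $\bar H_0-\epsilon$ on $\mathcal M_z$. On the null process, every learner has expected loss at least $\bar H_0$. So $O(\log^2d)$ independent runs distinguish the two cases with probability $0.9$. It remains to simulate these runs from clauses.

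Sample the data on which Lemma 5(b) conditions. This does not involve $z$. For each group, sample the pattern of equalities among its independent uniform variables. More than $k/4$ positions of a group repeat an earlier variable with probability $O(d^{-k/4})$. With probability $1-o(1)$, this happens in none of the $O(d^{k/5}\log^2d)$ groups.

Each group then has at most $k/2$ positions involved in equalities. The XORs of bits that share a variable are uniform, by $k$-wise uniformity, so we sample them directly. Given these XORs, consider the bits at the first occurrences of the variables. Their law has full support. It is also $(k/2)$-wise uniform, because any $k/2$ of them together with the positions involved in equalities make up at most $k$ positions.

Only finitely many such conditional laws arise, and they do not depend on $d$. Let $Q^\times$ be their product. It has full support, so $Q^\times=(1-\nu)Q+\nu\,\mathrm{Unif}$ for a constant $\nu\in(0,1)$ and a $(k/2)$-wise uniform distribution $Q$.

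Take the distinguishing problem of Conjecture 1 for this $Q$ and $\nu$. For each group, draw a fresh clause and keep the literals in the factor of $Q^\times$ that the group requires. Place them at the first occurrences, and fill in the repeats using the sampled XORs. Noisy planted clauses produce $\mathcal M_z$, and uniform clauses produce the null process, up to total variation $o(1)$.

These two processes are distinguishable, so $Q$ is not uniform, and its complexity exceeds $k/2$. We have solved its distinguishing problem in polynomial time with $O(D^{k/5}\log^2D)$ clauses, whereas Conjecture 1 requires $\tilde\Omega(D^{k/4})$. Hence no such learner exists. Since $k=\Theta(\log(n\sigma)/\epsilon)$, Theorem 2 follows. ∎

## Appendix C: Proof of Proposition 2

**Upper bound.** Suppose $x_t$ is emitted by $h_t$. Use the window $[-L,L]$ with central positions $[-j,j]$. In Lemma 1, take $v^*=(x_{-1},\dots,x_{-i},g_{-i-1},\dots,g_{-t})$. Given $h_0$, the strings $v$ and $v^*$ are independent. They arise by applying the same emission channel to the forward and backward hidden paths. So (4.2) holds with the entropy production of the hidden chain. This was the only use of $\sigma$, and the rest of the proof changes only in its constants.

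**Lower bound.** By Hoeffding's inequality and a union bound, there is a list $\mathcal C$ of $O(m)$ vectors such that $\Pr_{c\in\mathcal C}[\langle\chi,c\rangle=1]\in[1/4,3/4]$ for every $\chi\ne0$.

Give the reversible part the states $(s,c,u)$, with $c\in\mathcal C$ and $u\in\{0,1,\mathrm{read}\}$. In arithmetic, read counts as $0$. A step draws $c'$ uniformly. It sets $u'=\mathrm{read}$ with probability $\theta$, and to a uniform bit otherwise. It then moves to
$$(s+uc'+u'c,\ c',\ u').$$
The increment is symmetric in the two states, so detailed balance holds. A write state emits the label $(\mathrm{write},c)$ and the bit $u$. A read state draws a uniform $g\in\mathbb F_2^m$, and emits the label $(\mathrm{read},c,g)$ and the bit $\langle g,s\rangle$. The hub emits $\#$ and enters this part at its stationary law. Strings are now nonempty, with length factor $\alpha(1-\alpha)^{|w|-1}$.

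Let $\chi_i$ be the sum of $\omega_{i'}g_{i'}$ over the reads $i'\le i$. Summation by parts gives
$$\sum_{\text{reads }i}\omega_i\langle g_i,s_i\rangle=\langle\chi_t,s_t\rangle+\sum_{i<t}\langle\chi_i,\,u_ic_{i+1}+u_{i+1}c_i\rangle.$$
So (B.2) becomes $\chi_t=0$ and $\omega_i=\langle\chi_i,c_{i-1}+c_{i+1}\rangle$ at writes. Here $c_0$ and $c_{t+1}$ are extra independent draws, which do not affect the checks. If we expose $c_{i+1}$ at step $i$, a write with $\chi_i\ne0$ has $\omega_i=1$ with conditional probability at least $1/4$. Lemma 3 therefore holds with the same proof.

In Lemma 4, the paths that make up $W_0$ are those that apply the increment above at each block boundary. The automaton also stores the last two elements of $\mathcal C$ and the last value of $u$, so it has $O(\Lambda^52^m)$ states. Passing to pairs of consecutive states makes the correcting part state-emitting, and squares this number. Restarts now simply replace the next state by a draw from $\pi$.

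Take $m$ largest with $2^m\le\sqrt n/\Lambda^6$, and replace $n\sigma$ by $\sqrt n\,\sigma$ in the definition of $k$. The model has at most $n$ states. Since $\sqrt n\,\sigma\ge\Lambda^{30}$, we still have $M\eta\le2\sigma/\Lambda^5$ and $\log n\le2m$. Lemma 5 and the reduction then apply as before, with the factor $|\Sigma|$ omitted. ∎
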